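# A short proof of the error bound for sparse subspace linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the main theorem of Li and Lei (2018), which bounds the Frobenius error of an $\ell_1$ penalized Fantope relaxation of multigroup linear discriminant analysis. The existing argument, inherited from sparse canonical correlation analysis, carries an eigenvalue perturbation term through a quadratic inequality, a generalized cone condition and a block decomposition of the error. We show that positive semidefiniteness removes this term at the outset. The theorem then follows from one basic inequality and one variance computation. All stochastic estimates are derived from standard tail bounds. The proof gives the stated rate and exponential probability, and it allows the number of discriminant directions to grow.

**KEYWORDS**
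Convex relaxation; Fantope; Maurey's empirical method; multigroup LDA; sparse eigenvalues

## 1. Introduction

Linear discriminant analysis (LDA), which goes back to Fisher [1], separates $G$ groups by projecting $p$ features onto a few directions. Given the within-group and between-group covariance matrices $\Sigma_w$ and $\Sigma_b$, the Fisher criterion selects

$$V\in\arg\max\left\{\mathrm{Tr}(V^{\mathrm T}\Sigma_bV):V\in\mathbb R^{p\times d},\ V^{\mathrm T}\Sigma_wV=I_d\right\},\qquad d=\mathrm{rank}(\Sigma_b).\tag{1}$$

For the high dimensional case in which $V$ has only $q$ non-zero rows, Li and Lei [2] estimated $\Pi=VV^{\mathrm T}$ by a penalized semidefinite program. Their main result [2, Theorem 2.2] gives an error of order $q\sqrt{\log p/n}/\lambda_d$ from $n$ observations, where $\lambda_d$ is the smallest non-zero eigenvalue of $\Sigma_w^{-1}\Sigma_b$.

Bounds of this type originate in sparse principal component analysis (PCA). Vu et al. [3] obtained one by combining the curvature lemma of Vu and Lei [4] with the basic inequality of the lasso. Problem (1) is harder because its constraint must be estimated. The target $\Pi$ is then infeasible, and curvature is available only in a random seminorm. Gao et al. [5] overcame both obstacles for sparse canonical correlation analysis (CCA) by constructing surrogates for the target and the signal. Their curvature inequality has an additive perturbation term. This leads to a quadratic inequality and a generalized cone condition, which is then used in a decomposition of the error into sorted blocks. Li and Lei [2] followed this route, as did Tan et al. [6] for sliced inverse regression. Tan et al. [7] and Gao and Ma [8] gave related bounds for other generalized eigenvalue problems.

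In this paper we keep the surrogates of [5] and shorten the rest of the argument in three ways.

First, we never compare the eigenvalue matrix of the surrogate signal with its population version in Frobenius norm. The surrogate is positive semidefinite of rank $d$, so the curvature argument of [3,4] applies to it with no error term. The quadratic inequality, the generalized cone and the perturbation bounds for matrix square roots all disappear. Curvature with a non-diagonal positive definite matrix was also used by Lin et al. [9], for a different estimator.

Second, a variance computation replaces the block decomposition. This is Maurey's empirical method, used as in the transfer principle of Oliveira [10, Lemma 5.1].

Third, the sparse operator norm bounds needed for the sample eigenvalues also control the noise. For this we factor the between-group covariance through contrasts, as in Gaynanova et al. [11], and allow an $\ell_2$ term in the noise bound, as Bellec et al. [12] did for the lasso. This replaces the entrywise estimate [2, Lemma A.5], whose proof is omitted there.

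Section 2 states the theorem and compares its hypotheses with those of [2]. Section 3 is a brief discussion. The appendix contains the complete proof.

### Notations

The pairs $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,G\}$, with $p\ge2$. Group $y$ has probability $\pi_y>0$, mean $\mu_y$ and covariance $\Sigma_w\succ0$. We write $\mu=\mathbb EX$ and $\Sigma_b=\sum_y\pi_y(\mu_y-\mu)(\mu_y-\mu)^{\mathrm T}$. The estimates are

$$\hat\Sigma_b=\sum_y\hat\pi_y(\hat\mu_y-\hat\mu)(\hat\mu_y-\hat\mu)^{\mathrm T},\qquad\hat\Sigma_w=\frac1\nu\sum_i(X_i-\hat\mu_{Y_i})(X_i-\hat\mu_{Y_i})^{\mathrm T},$$

built from sample proportions and sample means. Any divisor $\nu\in[n-G,n]$ is allowed, which covers both the pooled and the maximum likelihood estimate.

For matrices, $\langle A,B\rangle=\mathrm{Tr}(A^{\mathrm T}B)$. The operator, Frobenius and entrywise $\ell_1$ norms are $\|A\|_{op}$, $\|A\|_F$ and $\|A\|_{1,1}$. For index sets $\mathcal I$ and $\mathcal I'$, the submatrix $A_{\mathcal I\mathcal I'}$ has rows $\mathcal I$ and columns $\mathcal I'$, and $A_{\mathcal I*}$ keeps all columns. For a set $T$ of entries, $A_T$ agrees with $A$ on $T$ and vanishes elsewhere.

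## 2. Method and theory

Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ hold the non-zero eigenvalues of $\Sigma_w^{-1}\Sigma_b$ in decreasing order. Rotating $V$ does not change $\Pi$, so we take $\Sigma_bV=\Sigma_wV\Lambda$. Let $S$ be the set of non-zero rows of $V$, and let $q=|S|\ge d$. With the Fantope $\mathcal F^d=\{P:0\preceq P\preceq I_p,\ \mathrm{Tr}(P)=d\}$, the estimator of [2] is

$$\hat H\in\arg\max\left\{\langle\hat\Sigma_b,H\rangle-\lambda\|H\|_{1,1}:\hat\Sigma_w^{1/2}H\hat\Sigma_w^{1/2}\in\mathcal F^d\right\}.\tag{2}$$

**Definition 2.1:** For a symmetric matrix $B$ and an integer $m\ge1$, let $\phi^B_{\min}(m)$ and $\phi^B_{\max}(m)$ be the smallest and largest values of $v^{\mathrm T}Bv$ over unit vectors with at most $m$ non-zero entries.

The sparse eigenvalue condition asks that, for some integer $m\ge1$ and some $C_w>0$,

$$\phi^{\Sigma_w}_{\min}(q+m)-3qm^{-1/2}\phi^{\Sigma_w}_{\max}(m)>1/C_w\quad\text{and}\quad\phi^{\Sigma_w}_{\max}(m)<C_w.\tag{3}$$

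The groups are sub-Gaussian with scaling $\sigma$, in the sense of [13] used in [2]. That is, for all $y$, $v\neq0$ and $t>0$,

$$\mathbb P\left(|v^{\mathrm T}(X-\mu_y)|\ge t\mid Y=y\right)\le2\exp\left\{-t^2/(\sigma^2v^{\mathrm T}\Sigma_wv)\right\}.\tag{4}$$

The sample size and the penalty satisfy

(C1) $n\ge q^2\log p/(C_n\lambda_d)$,

(C2) $\lambda\ge C_\lambda\sqrt{\log p/n}$.

The dependence of the constants on the model is left implicit in [2]. To make it explicit, we fix any $K\ge1$ such that

$$\max\{\sigma,C_w,\lambda_1\}\le K,\qquad G\le Kq,\qquad\max_y\|V^{\mathrm T}(\mu_y-\mu)\|_2^2\le Kq.\tag{5}$$

Such a $K$ exists for every model satisfying (3) and (4).

**Theorem 2.2:** *For every $C'>0$ there are $C_n,C_\lambda>0$, depending only on $K$ and $C'$, with the following property. Under* (3), (4), (C1) *and* (C2), *with probability at least*

$$1-p^{-4C'q}\ \ge\ 1-\exp\{-C'(q+\log(ep/q))\},$$

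*problem* (2) *has a solution, and every solution satisfies*

$$\|\hat H-\Pi\|_F\le290K^3\,\frac{q\lambda}{\lambda_d}.$$

**Remark 2.1:** In [2], condition (3) is printed with the restriction $C_mq^2\le m\le q^2<p$. The upper bound on $m$ must be a misprint, since $\phi_{\min}\le\phi_{\max}$ shows that (3) forces $m>9q^2$. We put no restriction on $m$, so Theorem 2.2 covers every correction of that range. For example, if the spectrum of $\Sigma_w$ lies in $[1/a,a]$, then (3) holds with $m=\lceil36a^4q^2\rceil$ and $C_w=3a$.

**Remark 2.2:** As in the proof in [2], $C_n$ must be small and $C_\lambda$ large. That proof uses an entrywise event of probability $1-p^{-C'}$, which falls short of the stated probability when $q\gg\log p$. The proof below reaches the stated probability for all $q$.

**Remark 2.3:** The last quantity in (5) is at most $\lambda_1/\min_y\pi_y$. For fixed group proportions, $K$ is therefore controlled by $\sigma$, $C_w$ and $\lambda_1$. The same holds for $G=d+1$ balanced groups, however fast $d$ grows.

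Some dependence on the group structure is unavoidable. Take Gaussian groups with $\Sigma_w=I_p$ and $q=d=1$, and fix $n$, $p$ and $\lambda$.

- For two balanced groups centred at $\pm\tau e_1$, we have $q\lambda/\lambda_d\to0$ as $\tau\to\infty$. But every feasible $H$ has $\langle\hat\Sigma_w,H\rangle=1$, so $\|H-\Pi\|_F\ge|(\hat\Sigma_w)_{11}-1|/\|\hat\Sigma_w\|_F$. This lower bound is almost surely positive, and its law does not involve $\tau$.
- If $\mu_1=0$, $\mu_2=(\pi_1\pi_2)^{-1/2}e_j$ and $\pi_2\to0$, then $\lambda_1=1$. With probability tending to one the second group is not sampled, so $j$ cannot be recovered.
- If the groups are split into ever more identical copies, then with probability tending to one all sampled groups are singletons. In that case $\hat\Sigma_w=0$ and (2) is infeasible.

## 3. Discussion

The proof has the same shape as the proof for sparse PCA in [3]: one inequality, (A5) below, yields both the cone condition and the rate. The perturbation term in [5] is natural for CCA, where the $d\times d$ core of the surrogate signal need not be symmetric. In LDA that core is positive definite, and only a lower bound on its spectrum enters the curvature. Like [2, Theorem 2.2], the argument uses $d=\mathrm{rank}(\Sigma_b)$. The trace-ratio results of [2] concern a different estimator and are not considered here.

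## Appendix

Below, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

If $m>\lceil36K^4q^2\rceil$, lower $m$ to that value. By (3) and the monotonicity of sparse eigenvalues, we then have in all cases $9q^2<m\le37K^4q^2$ and

$$\phi^{\Sigma_w}_{\min}(m)\ge\frac1K,\qquad\phi^{\Sigma_w}_{\max}(m)\le K,\qquad\phi^{\Sigma_w}_{\min}(m)-\frac{3q}{\sqrt m}\phi^{\Sigma_w}_{\max}(m)\ge\frac1{2K}.\tag{A1}$$

Since $V$ has $q$ non-zero rows and $V^{\mathrm T}\Sigma_wV=I_d$, this gives $\|V\|_{op}^2\le K$.

Let $\mathbf X,\mathbf Z\in\mathbb R^{n\times p}$ have rows $X_i$ and $Z_i=X_i-\mu_{Y_i}$. Let the columns of $Q_0=[n^{-1/2}\mathbf 1,\ Q]$ be an orthonormal basis, chosen from the labels alone, of the vectors in $\mathbb R^n$ that are constant on each group. Define

$$\hat M=n^{-1/2}\mathbf X^{\mathrm T}Q,\qquad M=n^{-1/2}(\mathbf X-\mathbf Z)^{\mathrm T}Q,\qquad A=V^{\mathrm T}MM^{\mathrm T}V,\qquad\tilde\Sigma_b=\hat\Sigma_wVAV^{\mathrm T}\hat\Sigma_w.$$

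Then $\hat\Sigma_b=\hat M\hat M^{\mathrm T}$, and $A$ is the sample covariance, with divisor $n$, of the vectors $a_i=V^{\mathrm T}(\mu_{Y_i}-\mu)$. The columns of $M$ are combinations of the $\mu_y-\mu$, so they lie in $\mathrm{range}(\Sigma_b)=\mathrm{range}(\Sigma_wV)$. Hence $\Sigma_w\Pi M=M$.

We use three standard facts, all in Lemma A.1 only.

- *Bernstein and Hoeffding inequalities* [14, Sections 2.6–2.8]. Let $\xi_1,\dots,\xi_n$ be independent and centred, with sub-Gaussian norms at most $C$. Let $z\in\mathbb R^n$ be a unit vector and $0<t\le1$. Then each of $|n^{-1}\sum_i(\xi_i^2-\mathbb E\xi_i^2)|$ and $|n^{-1/2}\sum_iz_i\xi_i|$ exceeds $t$ with probability at most $2e^{-cnt^2}$.
- *Nets* [14, Sections 4.2 and 4.4]. The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. For any matrix $B$, $\|B\|_{op}\le2\max|u^{\mathrm T}Bw|$ with $u,w$ ranging over such nets. One may take $w=u$ when $B$ is symmetric.
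- *Matrix Chernoff inequality* [15, Theorem 1.1]. Let $b_1,\dots,b_n\in\mathbb R^k$ be independent, with $\mathbb Eb_ib_i^{\mathrm T}=I_k$ and $\|b_i\|_2^2\le\rho$. Then $I_k/2\preceq n^{-1}\sum_ib_ib_i^{\mathrm T}\preceq2I_k$ with probability at least $1-2ke^{-n/(8\rho)}$.

**Lemma A.1:** *Let $\delta=L\sqrt{\log p/n}$. Choose $L$ large and then $C_n$ small, both in terms of $K$ and $C'$. Then $\delta\sqrt m\le1/(8K)$, and the following hold with probability at least $1-p^{-4C'q}$. First, $\Lambda/2\preceq A\preceq2\Lambda$. Second, whenever $q\le|\mathcal I|\le m$,*

$$\|(\hat\Sigma_w-\Sigma_w)_{\mathcal I\mathcal I}\|_{op}\le\delta\sqrt{|\mathcal I|},\qquad\|(\hat M-M)_{\mathcal I*}\|_{op}\le\delta\sqrt{|\mathcal I|}.\tag{A2}$$

**Proof:** By (C1), $\delta^2m\le37K^5L^2C_n$, which gives the bound on $\delta\sqrt m$.

Condition on the labels and put $E=n^{-1/2}\mathbf Z^{\mathrm T}Q_0$. Then $\hat M-M$ consists of columns of $E$, and $\hat\Sigma_w=(n/\nu)(n^{-1}\mathbf Z^{\mathrm T}\mathbf Z-EE^{\mathrm T})$. For $|\mathcal I|=s\in[q,m]$, let $t=\delta\sqrt s/8\le1/(64K)$. Apply the first fact with $\xi_i=u^{\mathrm T}Z_i$ and $z=Q_0w$, where $u$ and $w$ run over nets and $u$ is supported on $\mathcal I$. This gives

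$$\|(n^{-1}\mathbf Z^{\mathrm T}\mathbf Z-\Sigma_w)_{\mathcal I\mathcal I}\|_{op}\le2t,\qquad\|E_{\mathcal I*}\|_{op}\le2t$$

for all such $\mathcal I$, except with probability $\sum_{s\ge q}4p^s9^{s+G}p^{-cL^2s}$. Since $G\le Ks$, a large $L$ makes this sum at most $p^{-4C'q}/2$ and also ensures $G/n\le t^2$. Thus $1\le n/\nu\le1+2t^2$, and (A2) follows from $(1+2t^2)(2t+4t^2)+2Kt^2\le8t$.

For the labels, the vectors $b_i=(1,\Lambda^{-1/2}a_i)$ satisfy $\mathbb Eb_ib_i^{\mathrm T}=I_{d+1}$, and $\|b_i\|_2^2\le2Kq/\lambda_d$ by (5). By (C1), the matrix Chernoff bound fails with probability at most $4qp^{-q/(16KC_n)}$, which is at most $p^{-4C'q}/2$ for small $C_n$. When it holds, for all $x\in\mathbb R$ and $u\in\mathbb R^d$,

$$\tfrac12(x^2+u^{\mathrm T}\Lambda u)\le\frac1n\sum_i(x+u^{\mathrm T}a_i)^2\le2(x^2+u^{\mathrm T}\Lambda u).$$

Minimizing each expression over $x$ gives $\Lambda/2\preceq A\preceq2\Lambda$. ∎

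**Lemma A.2:** *There is $C_1\ge1$, depending only on $K$, such that on the event of Lemma A.1,*

$$\langle\hat\Sigma_b-\tilde\Sigma_b,\Delta\rangle\le C_1\delta\left(q\|\Delta\|_F+\|\Delta\|_{1,1}\right)\quad\text{for all }\Delta\in\mathbb R^{p\times p}.$$

**Proof:** Write $W=\hat\Sigma_b-\tilde\Sigma_b=(DN^{\mathrm T}+ND^{\mathrm T})/2$, where

$$D=\hat M-\hat\Sigma_w\Pi M=(\hat M-M)-(\hat\Sigma_w-\Sigma_w)\Pi M,\qquad N=D+2\hat\Sigma_w\Pi M.$$

The rows of $\Pi M$ vanish outside $S$, and $\|\Pi M\|_{op}^2\le K\|A\|_{op}\le2K^2$. For $|\mathcal I|\le q^2$, applying (A1) and (A2) on $\mathcal I\cup S$ therefore gives

$$\|D_{\mathcal I*}\|_{op}^2\le C\delta^2(|\mathcal I|+q),\qquad\|N_{\mathcal I*}\|_{op}^2\le C.$$

In particular, each row of $N$ has squared norm at most $C$, and $\|N_{\mathcal I*}\|_F^2\le CG\le Cq$.

Let $T$ be any set of $q^2$ entries, and put $T_j=\{i:(i,j)\in T\}$. At most $q^2$ of the $T_j$ are non-empty and their sizes sum to $q^2$, so

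$$\|(DN^{\mathrm T})_T\|_F^2\le C\delta^2\sum_{j:T_j\ne\emptyset}(|T_j|+q)\|N_{j*}\|_2^2\le C\delta^2q^2.$$

The same bound holds for the transpose, so $\|W_T\|_F\le C_1\delta q$. Now take $T$ to index the $q^2$ largest entries of $W$ in absolute value. Every other entry is then at most $C_1\delta$ in absolute value. Splitting $\langle W,\Delta\rangle$ over $T$ and its complement gives the claim. ∎

**Lemma A.3:** *For $B\succeq0$, any $\Delta\in\mathbb R^{p\times p}$ and any integer $m\ge1$,*

$$\phi^B_{\min}(m)\|\Delta\|_F\le\|B^{1/2}\Delta B^{1/2}\|_F+m^{-1/2}\phi^B_{\max}(m)\|\Delta\|_{1,1}.$$

**Proof:** By scaling, assume $\|\Delta\|_{1,1}=1$. Let $\bar\Delta$ be the average of $m$ independent matrices, each equal to $\mathrm{sign}(\Delta_{ij})e_ie_j^{\mathrm T}$ with probability $|\Delta_{ij}|$. Then $\mathbb E\bar\Delta=\Delta$. Also, $\bar\Delta$ has at most $m$ non-zero rows and $m$ non-zero columns, and the two corresponding principal submatrices of $B$ have eigenvalues at least $\phi=\phi^B_{\min}(m)$. Hence

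$$\phi^2\|\Delta\|_F^2\le\phi^2\,\mathbb E\|\bar\Delta\|_F^2\le\mathbb E\|B^{1/2}\bar\Delta B^{1/2}\|_F^2\le\|B^{1/2}\Delta B^{1/2}\|_F^2+\frac1m\max_{i,j}B_{ii}B_{jj}.$$

The last step bounds the variance of an average, using $\|B^{1/2}e_ie_j^{\mathrm T}B^{1/2}\|_F^2=B_{ii}B_{jj}$. Take square roots and use $B_{ii}\le\phi^B_{\max}(m)$. ∎

**Proof of Theorem 2.2:** The comparison of the two probabilities follows from $q+\log(ep/q)\le4q\log p$. Take $C_\lambda=4C_1L$, so that $C_1\delta\le\lambda/4$, and work on the event of Lemma A.1.

*A feasible point.* Put $U=\hat\Sigma_w^{1/2}V$, $\Gamma=U^{\mathrm T}U$ and $\tilde\Pi=V\Gamma^{-1}V^{\mathrm T}$. By (A2), $\|\Gamma-I_d\|_{op}\le K\delta\sqrt q\le1/2$. Hence

$$\|\tilde\Pi-\Pi\|_F\le K\sqrt d\,\|\Gamma^{-1}-I_d\|_{op}\le2K^2q\delta\le2K^3q\lambda/\lambda_d.\tag{A3}$$

The matrix $P=\hat\Sigma_w^{1/2}\tilde\Pi\hat\Sigma_w^{1/2}=U\Gamma^{-1}U^{\mathrm T}$ is an orthogonal projection of rank $d$, so $\tilde\Pi$ is feasible. Let $H$ be any feasible matrix whose objective value is at least that of $\tilde\Pi$. Write $\Delta=H-\tilde\Pi$ and $P_H=\hat\Sigma_w^{1/2}H\hat\Sigma_w^{1/2}\in\mathcal F^d$.

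*Curvature.* The matrix $R=UAU^{\mathrm T}$ satisfies $RP=R$ and $R\succeq(\lambda_d/2)UU^{\mathrm T}\succeq(\lambda_d/4)P$. Since $I_p-P_H\succeq0$ and $\|P_H\|_F^2\le d$,

$$-\langle\tilde\Sigma_b,\Delta\rangle=\langle R,P-P_H\rangle=\langle R,I_p-P_H\rangle\ge\frac{\lambda_d}4\left(d-\langle P,P_H\rangle\right)\ge\frac{\lambda_d}8\|P_H-P\|_F^2.\tag{A4}$$

*The basic inequality.* As $\tilde\Pi$ is supported on $S\times S$, the choice of $H$ gives

$$\langle\hat\Sigma_b,\Delta\rangle\ge\lambda\left(\|H\|_{1,1}-\|\tilde\Pi\|_{1,1}\right)\ge\lambda\left(\|\Delta\|_{1,1}-2\|\Delta_{S\times S}\|_{1,1}\right)\ge\lambda\left(\|\Delta\|_{1,1}-2q\|\Delta\|_F\right).$$

Adding this to (A4) and applying Lemma A.2, we obtain

$$\frac{\lambda_d}8\|\hat\Sigma_w^{1/2}\Delta\hat\Sigma_w^{1/2}\|_F^2\le\frac{3\lambda}4\left(3q\|\Delta\|_F-\|\Delta\|_{1,1}\right).\tag{A5}$$

*Conclusion.* The left side of (A5) is non-negative, so $\|\Delta\|_{1,1}\le3q\|\Delta\|_F$. By (A2), the $m$-sparse eigenvalues of $\hat\Sigma_w$ are within $1/(8K)$ of those of $\Sigma_w$. Lemma A.3, (A1) and $3q<\sqrt m$ now give

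$$\|\hat\Sigma_w^{1/2}\Delta\hat\Sigma_w^{1/2}\|_F\ge\left(\phi^{\hat\Sigma_w}_{\min}(m)-\frac{3q}{\sqrt m}\phi^{\hat\Sigma_w}_{\max}(m)\right)\|\Delta\|_F\ge\frac{\|\Delta\|_F}{4K}.$$

Substituting into (A5) yields $\|\Delta\|_F\le288K^2q\lambda/\lambda_d$. Together with (A3), this gives $\|H-\Pi\|_F\le290K^3q\lambda/\lambda_d$.

The matrices $H$ under consideration thus form a non-empty, closed and bounded set. So the maximum in (2) is attained, and every maximizer obeys the bound. ∎
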